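# An Aldous-Type Spectral Gap Theorem for Pairwise Gibbs Samplers of Exchangeable Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discretized Dirichlet distribution, like many distributions with a fixed sum, can be sampled by redrawing two coordinates at a time. We study how the spectral gap of such a chain depends on the weighted graph of pairs that are redrawn. For every exchangeable distribution and every connected graph, the gap is at least $\min\{\lambda,\Gamma/(200\mathcal K)\}$. Here $\lambda$ and $\mathcal K$ are the spectral gap and Kemeny's constant of one random walk on the graph, and $\Gamma$ is the gap of the chain on the complete graph. If a nontrivial sum is conserved and $\Gamma\ge200\lambda\mathcal K$, the gap is exactly $\lambda$. No convexity, monotonicity or duality is assumed. On vertex-transitive graphs the bound is optimal up to the constant 200.

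As an application, the gap equals $\lambda$ on every connected unweighted graph with sufficiently small $\lambda$ for three families: discretized Dirichlet distributions with a common positive parameter, log-concave weights with bounded logarithmic second differences, and arbitrary positive weights on a bounded range at densities away from the extremes. The threshold does not depend on the dimension or the grid size.

## 1 Introduction

This paper gives a general condition under which the spectral gap of a Gibbs sampler can be computed exactly. The sampler has $n\ge3$ coordinates, placed on the vertices of a connected weighted graph $G$. Each transition redraws the two coordinates of an edge from their conditional distribution. For every exchangeable target distribution we prove

$$\operatorname{gap}(G)\ \ge\ \min\left\{\lambda,\ \frac{\Gamma}{200\,\mathcal K}\right\}. \tag{1}$$

The numbers $\lambda$ and $\mathcal K$ depend only on the graph, and $\Gamma$ depends only on the distribution. When a nontrivial sum is conserved, we also have $\operatorname{gap}(G)\le\lambda$. Thus (1) becomes an identity whenever the first term is the smaller one.

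The question comes from the report of Matsui, Motoki, Kamatani and Kijima [16] on the discretized Dirichlet distribution. Their chain $\mathcal M^{\rm A}$ uses the complete graph, and their chain $\mathcal M^{\rm P}$ uses the path. They analyze the two chains with different metrics, and they discuss how much speed is lost by restricting the pairs. For exchangeable targets, inequality (1) bounds this loss in the spectral gap for every graph.

The model for an exact answer is Aldous' conjecture, proved by Caputo, Liggett and Richthammer [6]. It says that a chain which only swaps coordinates has the gap of one random walk. For chains that redistribute mass, the identity can fail. It is known for continuous log-concave models on the path [4, 5], where the proof uses monotonicity. On arbitrary graphs it is known for certain models whose generators preserve polynomials of each degree [13, 17]. For general product measures with conservation laws, Sasada [18] compared boxes in $\mathbb Z^D$ with the complete graph, up to a constant factor.

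Our proof separates the swaps from the rest of the dynamics. By [6], an eigenvalue below $\lambda$ must involve the symmetric part of a function. We show that the interaction of this part with the remainder is governed by a variational problem on pairs of vertices, in which the target distribution no longer appears.

The paper is organized as follows. Section 2 fixes notation, and Section 3 states the results. Section 4 proves (1) and its sharpness. Section 5 estimates $\Gamma$ for concrete distributions. Section 6 discusses related work. The Appendix proves a quantitative form of the alternating inequalities of [16].

## 2 Definitions and Notations

### 2.1 Pairwise Gibbs Sampler

Let $n\ge3$, and let $\pi$ be a probability distribution on $S^n$, where $S$ is a standard Borel space. Throughout, $\pi$ is *exchangeable*, that is, invariant under permutations of the coordinates, and is not a point mass.

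A *graph* $G$ is a family of rates $c_e=c_{ij}\ge0$, indexed by the pairs $e=\{i,j\}$, whose support is connected. It is *unweighted* if every rate is 0 or 1. Let $\Pi_e$ be the conditional expectation given the coordinates outside $e$. The *pairwise Gibbs sampler* redraws the pair $e$ at rate $c_e$. Its generator is $-H_G$, where

$$H_G=\sum_e c_e(I-\Pi_e),\qquad \operatorname{gap}(G)=\inf_{\varphi}\frac{\langle\varphi,H_G\varphi\rangle}{\operatorname{Var}_\pi\varphi}.$$

The infimum is over nonconstant $\varphi\in L^2(\pi)$. We write $\Gamma$ for the gap of the unweighted complete graph. A test function of $x_1$ alone shows that $\Gamma\le n-1$.

Our main examples are distributions on the discretized simplex. Given a weight function $w$ and an integer $m\ge1$, put

$$\Omega_m=\{x\in\mathbb Z_+^n: x_1+\dots+x_n=m\},\qquad \pi(x)\propto\prod_{i=1}^n w(x_i).$$

After each coordinate is shifted by one, the discretized Dirichlet distribution with common parameter $u$ and grid size $1/\Delta$ is the case $w(k)=(k+1)^{u-1}$, $m=\Delta-n$. The transition matrices of $\mathcal M^{\rm A}$ and $\mathcal M^{\rm P}$ are $I-H_G/\sum_ec_e$ for the complete graph and the path.

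### 2.2 Random Walk

Let $\mathbf e_i$ be the unit vectors of $\mathbb R^n$. For $e=\{i,j\}$ with $i<j$, put $\chi_e=\mathbf e_i-\mathbf e_j$. Define

$$L=\frac12\sum_e c_e\chi_e\chi_e^{\top},\qquad P_t=\exp(-tL),\qquad c_i=\sum_{j\ne i}c_{ij}=2L_{ii}.$$

Let $0<\lambda=\lambda_1\le\dots\le\lambda_{n-1}$ be the nonzero eigenvalues of $L$, and let $L^+$ be its pseudoinverse. *Kemeny's constant* is

$$\mathcal K=\operatorname{tr}L^+=\sum_{k=1}^{n-1}\frac1{\lambda_k}.$$

The projection of $\mathbf e_i$ onto $\mathbf 1^\perp$ has squared norm $1-1/n$. The definition of $\lambda$ and the Cauchy–Schwarz inequality therefore give

$$c_i\ge2\lambda(1-1/n),\qquad c_iL^+_{ii}\ge2(1-1/n)^2. \tag{2}$$

### 2.3 Interchange Operator

In any orthogonal representation of the symmetric group, let $T_e$ be the action of the transposition $e$, and put

$$U=\frac12\sum_e c_e(I-T_e).$$

On $\mathbb R^n$ we have $T_e=I-\chi_e\chi_e^\top$, so $U=L$.

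**Theorem 1.** (Caputo, Liggett and Richthammer [6]) *In every orthogonal representation, $\langle\psi,U\psi\rangle\ge\lambda\|\psi\|^2$ for all $\psi$ orthogonal to the invariant vectors.*

The statement in [6] concerns the regular representation. The form above follows because that representation contains every irreducible one, and every vector lies in a finite-dimensional invariant subspace.

On $L^2(\pi)$, exchangeability gives $T_e\Pi_e=\Pi_eT_e=\Pi_e$. Hence $R_e=\frac12(I+T_e)-\Pi_e$ is an orthogonal projection, and

$$H_G=U+\sum_ec_eR_e. \tag{3}$$

Let $\Gamma_{\rm sym}$ be defined like $\Gamma$, using symmetric functions only. On the complete graph, $H_G$ commutes with all permutations and $\lambda=n/2$. So Theorem 1 and (3) give

$$\min\{n/2,\Gamma_{\rm sym}\}\le\Gamma\le\Gamma_{\rm sym}. \tag{4}$$

We also use the space $\mathcal P$ of real functions on pairs, with the standard inner product. It is the orthogonal sum of three invariant subspaces:

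- $\mathcal P_0$ consists of the constants.
- $\mathcal P_1$ consists of the functions $(z_i+z_j)$ with $z\perp\mathbf 1$. Such a function has squared norm $(n-2)\|z\|^2$.
- $\mathcal P_2$ consists of the functions $F$ with $\sum_{j\ne i}F_{ij}=0$ for every $i$.

Their dimensions are $1$, $n-1$ and $n(n-3)/2$.

## 3 Main Results

### 3.1 General Exchangeable Distributions

For the exact identity we need a conservation law.

**Condition 1.** *There is a function $\xi:S\to\mathbb R$ such that $0<\operatorname{Var}_\pi\xi(x_1)<\infty$ and $\sum_i\xi(x_i)$ is almost surely constant.*

**Theorem 2.** *For every exchangeable $\pi$ and every graph $G$,*

$$\min\left\{\lambda,\ \frac{\Gamma}{200\,\mathcal K}\right\}\ \le\ \operatorname{gap}(G)\ \le\ \Gamma\binom n2^{-1}\sum_ec_e .$$

*Under Condition 1 we also have $\operatorname{gap}(G)\le\lambda$, and hence*

$$\operatorname{gap}(G)=\lambda\qquad\text{whenever}\qquad \Gamma\ge200\,\lambda\mathcal K.$$

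Since $\mathcal K\le n/\lambda$ and $\Gamma\le n$, the theorem gives $\operatorname{gap}(G)\ge\lambda\Gamma/(200n)$ on every graph. Under Condition 1 it also has the following consequences.

- On the path, $\lambda=1-\cos(\pi/n)$ and $\mathcal K=(n^2-1)/3$. The identity holds as soon as $\Gamma\ge329$.
- On cubic boxes and tori of fixed dimension $D\ge3$, both $\mathcal K$ and $\sum_ec_e$ are of order $n$. Thus $\operatorname{gap}(G)=\Theta(\min\{\lambda,\Gamma/n\})$, with constants depending only on $D$. The condition for the identity is then necessary up to a constant factor.

For unweighted graphs, $\mathcal K$ can be eliminated.

**Corollary 1.** *Under Condition 1, $\operatorname{gap}(G)=\lambda$ for every unweighted graph with $\lambda\le(\Gamma/(600n))^2$.*

The second term in (1) has the right order.

**Theorem 3.** *For each $\gamma\in(1,(n+1)/3]$ there is a weight function on $\Omega_2$ such that $\Gamma=\gamma$ and $\operatorname{gap}(G)\le3\Gamma/\mathcal K$ for every vertex-transitive graph $G$.*

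### 3.2 Concrete Distributions

**Theorem 4.** *Consider the distribution on $\Omega_m$ in one of the following cases.*

(a) *$w(k)=(k+1)^{u-1}$ with $u>0$, and $m\ge1$.*

(b) *$w$ is positive on $\mathbb Z_+$, $m\ge1$, and for some $\kappa>0$ we have $\kappa\le w(k-1)w(k+1)/w(k)^2\le1$ for all $k\ge1$.*

(c) *$w$ is positive on $\{0,\dots,M\}$ and zero elsewhere, where $M\ge2$, and $\varepsilon n\le m\le(M-\varepsilon)n$ for some $\varepsilon>0$.*

*There is $\gamma>0$, depending only on $u$, on $\kappa$, or on $(w,\varepsilon)$ respectively, such that $\Gamma\ge\gamma n$. Consequently $\operatorname{gap}(G)=\lambda$ for every graph with $\lambda\mathcal K\le\gamma n/200$, and for every unweighted graph with $\lambda\le(\gamma/600)^2$.*

This covers boxes and tori of sufficiently large side length in every dimension. It also covers hypercubes of sufficiently large dimension $D$, for which $\lambda\mathcal K=O(n/D)$. In case (c) the weights may have any shape. Constant weights give two-rowed contingency tables with equal column sums, with the update of Dyer and Greenhill [8].

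The target need not have product form.

**Corollary 2.** *Let $\pi$ be the law of the columns of a Haar-distributed matrix in $O(n)$. Then $\operatorname{gap}(G)=\lambda$ for every graph with $\lambda\mathcal K\le(n+2)/800$.*

## 4 Analysis of Spectral Gaps

### 4.1 Reduction to Functions on Pairs

For $0\le\ell\le\lambda$, let $B(\ell)$ be the infimum of

$$\sum_{e=\{i,j\}}c_e(1+z_i+z_j+F_e)^2+\frac{2(n-2)}n\,z^\top(L-\ell)z+\frac{n-3}{n-1}\,\langle F,(U-\ell)F\rangle \tag{5}$$

over $z\perp\mathbf 1$ and $F\in\mathcal P_2$. All three terms are nonnegative, and $B(\ell)$ depends only on the graph.

**Lemma 1.** $\operatorname{gap}(G)\ge\min\{\ell,\ \Gamma B(\ell)/\binom n2\}$.

**Proof:** Let $\varphi$ have mean zero. Let $\bar\varphi$ be its average over all permutations, and put $\psi=\varphi-\bar\varphi$. The number $\rho=\|R_e\bar\varphi\|^2$ does not depend on $e$. Applying (3) to $\bar\varphi$ on the complete graph gives $\binom n2\rho\ge\Gamma\|\bar\varphi\|^2$. On $G$, it gives

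$$\langle\varphi,H_G\varphi\rangle-\ell\|\psi\|^2=\sum_ec_e\|R_e\varphi\|^2+\langle\psi,(U-\ell)\psi\rangle. \tag{6}$$

Since $\|\varphi\|^2=\|\bar\varphi\|^2+\|\psi\|^2$, it suffices to show that (6) is at least $\rho B(\ell)$. For $\rho=0$ this follows from Theorem 1, so assume $\rho>0$.

Define $\Phi:\mathcal P\to L^2(\pi)$ by $\Phi a=\sum_ea_eR_e\bar\varphi$. This map commutes with permutations. The function $\Phi\mathbf 1$ is symmetric, hence orthogonal to $\psi$. So $\Phi^*\psi\in\mathcal P_1\oplus\mathcal P_2$, and we can write

$$\langle R_e\bar\varphi,\psi\rangle=\rho\,(z_i+z_j+F_e),\qquad z\perp\mathbf 1,\quad F\in\mathcal P_2 .$$

By the Cauchy–Schwarz inequality,

$$\|R_e\varphi\|^2\ge\frac{\langle R_e\bar\varphi,\varphi\rangle^2}{\rho}=\rho\,(1+z_i+z_j+F_e)^2. \tag{7}$$

The $(e,e')$ entry of $\Phi^*\Phi$ depends only on $|e\cap e'|$. Thus $\Phi^*\Phi$ is a linear combination of the identity, the all-ones matrix and the matrix $(|e\cap e'|)$. Each of these acts on each $\mathcal P_k$ as a scalar, so $\Phi^*\Phi$ acts on $\mathcal P_k$ as a scalar $\sigma_k\ge0$. Its trace is $\binom n2\rho$. Dividing by the dimensions, we get

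$$\sigma_1\le\frac n2\,\rho,\qquad \sigma_2\le\frac{n-1}{n-3}\,\rho. \tag{8}$$

When $n=3$, the space $\mathcal P_2$ is zero and is omitted.

The spaces $\Phi\mathcal P_1$ and $\Phi\mathcal P_2$ are invariant, mutually orthogonal, and orthogonal to the symmetric functions. The projections of $\psi$ onto them are $(\rho/\sigma_1)\Phi(z_i+z_j)$ and $(\rho/\sigma_2)\Phi F$. If some $\sigma_k$ vanishes, so does the corresponding $z$ or $F$, and that term is omitted too.

The operator $U$ preserves these two spaces and their orthogonal complement. By Theorem 1, the rest of $\psi$ contributes a nonnegative amount to $\langle\psi,(U-\ell)\psi\rangle$. Since $U\Phi=\Phi U$, we obtain

$$\langle\psi,(U-\ell)\psi\rangle\ge\frac{\rho^2}{\sigma_1}(n-2)\,z^\top(L-\ell)z+\frac{\rho^2}{\sigma_2}\langle F,(U-\ell)F\rangle .$$

Together with (7) and (8), this shows that (6) is at least $\rho$ times (5). □

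### 4.2 A Strict Gap for Two Particles

To take $\ell=\lambda$, we need $U$ to exceed $\lambda$ on $\mathcal P_2$ by a fixed factor. Theorem 1 does not give this, and it is false on the cycle of length four. It is true on all large graphs.

**Lemma 2.** *If $n\ge100$, the least eigenvalue $\mu$ of $U$ on $\mathcal P_2$ satisfies $\mu\ge\frac65\lambda$.*

**Proof:** Regard an element $W$ of $\mathcal P$ as a symmetric matrix with zero diagonal. A transposition acts by conjugation with $I-\chi_e\chi_e^\top$, and $\chi_e^\top W\chi_e=-2W_e$. Therefore

$$UW=LW+WL+\sum_ec_eW_e\,\chi_e\chi_e^\top. \tag{9}$$

Let $F\in\mathcal P_2$ satisfy $UF=\mu F$. Scale it so that the matrix $F$ has operator norm 1 and has 1 as an eigenvalue. Put $r=\max_e|F_e|\le1$ and $\beta=1-\mu/(2\lambda)$. We bound $r$ from both sides.

Take a unit vector $v$ with $Fv=v$. Since $F\mathbf 1=0$, we have $v\perp\mathbf 1$. By (9),

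$$\mu=2v^\top Lv+\sum_ec_eF_e(\chi_e^\top v)^2\ge2(1-r)\,v^\top Lv\ge2(1-r)\lambda .$$

Hence $\beta\le r$.

Next choose $i\ne j$ with $|F_{ij}|=r$. Put $W(0)=\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top$ and $W(t)=\exp(-tU)W(0)$. The entries of $W(t)$ are nonnegative, because $-U$ is a Markov generator on pairs. Variation of constants in (9) gives

$$W(t)=P_tW(0)P_t-A(t),\qquad A(t)=\int_0^t\sum_ec_eW_e(s)\,P_{t-s}\chi_e\chi_e^\top P_{t-s}\,ds .$$

The matrix $A(t)$ is positive semidefinite. As $W(t)$ has zero diagonal, $\operatorname{tr}A(t)=2P_{2t}(i,j)$. It follows that $|\operatorname{tr}(FA(t))|\le2P_{2t}(i,j)$. Also $\operatorname{tr}(FW(t))=2e^{-\mu t}F_{ij}$, so

$$e^{-\mu t}r\le|(P_tFP_t)_{ij}|+P_{2t}(i,j).$$

The first term is at most $e^{-2\lambda t}$, since $F\mathbf 1=0$. The matrix $P_{2t}-\mathbf 1\mathbf 1^\top/n$ has spectrum in $[0,e^{-2\lambda t}]$, so its off-diagonal entries are at most $e^{-2\lambda t}/2$.

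Choose $t$ with $e^{-2\lambda t}=1/n$. Then $e^{-\mu t}=n^{\beta-1}$, and

$$\beta\le r\le\tfrac52\,n^{-\beta}.$$

Since $\frac52\cdot100^{-2/5}<\frac25$, this forces $\beta<\frac25$. □

### 4.3 Estimate of the Variational Problem

**Lemma 3.** *Put $\ell=\lambda$ if $n\ge100$, and $\ell=\lambda/2$ otherwise. Then $B(\ell)\ge n^2/(136\,\mathcal K)$.*

**Proof:** Fix $z\perp\mathbf 1$ and $F\in\mathcal P_2$. Put $\eta_{ij}=1+z_i+z_j+F_{ij}$ and

$$B_0=\sum_ec_e\eta_e^2,\qquad B_1=z^\top(L-\ell)z,$$

$$B_2=\langle F,UF\rangle=\frac12\sum_{e=\{i,k\}}c_e\sum_{j\notin e}(F_{ij}-F_{kj})^2 .$$

For $n\ge100$, Lemma 2 gives $\langle F,(U-\ell)F\rangle\ge B_2/6$. For $4\le n<100$, Theorem 1 gives the lower bound $B_2/2$. For $n=3$ we have $F=0$. In each case, (5) is at least

$$B_0+\tfrac23B_1+\tfrac17B_2. \tag{10}$$

Let $\bar F_i=c_i^{-1}\sum_jc_{ij}F_{ij}$. Summing around the vertex $i$ gives

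$$\sum_jc_{ij}\eta_{ij}=c_i+2(c_i-\ell)z_i-2\big((L-\ell)z\big)_i+c_i\bar F_i .$$

Put $y_i=1/(c_i-\ell)$. By (2), $y_i>0$, and $c_iy_i/(1-1/n)$ is at most $2n/(n-2)$ when $\ell=\lambda$ and at most $4n/(3n-4)$ when $\ell=\lambda/2$. Using the second part of (2) as well, we get

$$1\le c_iy_i\le\frac{12}5\Big(1-\frac1n\Big),\qquad 2\sum_ic_iy_i^2\le\Big(\frac{12}5\Big)^2\mathcal K. \tag{11}$$

Multiply the vertex identity by $y_i$ and sum over $i$. The term $2\sum_iz_i$ vanishes, and so

$$n\le\sum_iy_i\sum_jc_{ij}\eta_{ij}+2y^\top(L-\ell)z-\sum_ic_iy_i\bar F_i. \tag{12}$$

We estimate the three terms on the right.

**First term.** By the Cauchy–Schwarz inequality and (11), it is at most

$$\Big(\sum_ic_iy_i^2\Big)^{1/2}(2B_0)^{1/2}\le\tfrac{12}5\sqrt{\mathcal KB_0}.$$

**Second term.** We may replace $y$ by its projection onto $\mathbf 1^\perp$, where $L-\ell$ is positive semidefinite. As $y\ge0$, we have $y^\top Ly\le\frac12\sum_ic_iy_i^2$. The term is therefore at most

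$$2\,(y^\top Ly)^{1/2}B_1^{1/2}\le\tfrac{12}5\sqrt{\mathcal KB_1}.$$

**Third term.** Define $v^{(i)}\in\mathbb R^n$ by $v^{(i)}_j=F_{ij}$ for $j\ne i$ and $v^{(i)}_i=\bar F_i$. Its entries sum to $\bar F_i$. Hence

$$\Big(1-\frac1n\Big)|\bar F_i|=|\mathbf e_i^\top L^+Lv^{(i)}|\le\big(L^+_{ii}\big)^{1/2}\big(v^{(i)\top}Lv^{(i)}\big)^{1/2}. \tag{13}$$

Separating the edges at $i$ from the others gives

$$\sum_iv^{(i)\top}Lv^{(i)}=B_2+\frac12\sum_i\sum_jc_{ij}(F_{ij}-\bar F_i)^2 .$$

Use $c_i\ge c_{ij}+c_{ik}$ and the inequality $\frac{ab}{a+b}(s+t)^2\le as^2+bt^2$. With $j,k\ne i$,

$$\begin{aligned}\sum_jc_{ij}(F_{ij}-\bar F_i)^2&=\sum_{j<k}\frac{c_{ij}c_{ik}}{c_i}(F_{ij}-F_{ik})^2\\&\le\sum_{j<k}\Big[c_{ik}(F_{ij}-F_{kj})^2+c_{ij}(F_{jk}-F_{ik})^2\Big].\end{aligned}$$

The last expression sums over $i$ to $4B_2$. Thus $\sum_iv^{(i)\top}Lv^{(i)}\le3B_2$. By (11), (13) and the Cauchy–Schwarz inequality, the third term is at most $\frac{12}5\sqrt{3\mathcal KB_2}$.

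Inserting the three estimates in (12), we find

$$n^2\le\frac{144}{25}\mathcal K\big(\sqrt{B_0}+\sqrt{B_1}+\sqrt{3B_2}\big)^2\le\frac{144}{25}\Big(1+\frac32+21\Big)\mathcal K\Big(B_0+\frac23B_1+\frac17B_2\Big).$$

The numerical factor is less than 136, and (10) completes the proof. □

**Proof of Theorem 2:** Lemmas 1 and 3 give $\operatorname{gap}(G)\ge\min\{\ell,\Gamma/(68\mathcal K)\}$. This proves the lower bound for $n\ge100$. For $n<100$, we have $\Gamma<100$ and $\mathcal K\ge1/\lambda$. Then $\ell=\lambda/2\ge\Gamma/(200\mathcal K)$, and the lower bound follows again.

The gap is an infimum of linear functions of the rates, so it is concave in them. By exchangeability, it is unchanged when the vertices are relabeled. Averaging the rates over all relabelings gives the upper bound.

Now assume Condition 1. For $e=\{i,j\}$, the sum $\xi(x_i)+\xi(x_j)$ is a function of the coordinates outside $e$. Hence $R_e\,\xi(x_k)=0$ for all $e$ and $k$. Take $v\ne0$ with $Lv=\lambda v$, and put $\varphi=\sum_kv_k\xi(x_k)$. By (3), $H_G\varphi=\lambda\varphi$. Moreover

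$$\operatorname{Var}\varphi=\frac n{n-1}\|v\|^2\operatorname{Var}\xi(x_1)>0.$$

Thus $\operatorname{gap}(G)\le\lambda$. □

**Proof of Corollary 1:** Fix $1\le k<n$, put $s=n/(k+1)$, and root a spanning tree of $G$. While more than $s$ vertices remain, mark a deepest vertex whose subtree has more than $s$ vertices, and delete that subtree. At most $k$ vertices get marked. In the original tree, each component of unmarked vertices has at most $s$ vertices and is adjacent to a marked one.

Let $z$ vanish on the marked vertices. Each unmarked vertex is joined to a marked one by at most $s$ edges meeting its component. The Cauchy–Schwarz inequality along these paths gives $\|z\|^2\le2s^2z^\top Lz$. By the min–max principle, $\lambda_k\ge k^2/(2n^2)$. Therefore

$$\mathcal K\le\int_0^\infty\min\{1/\lambda,\ 2n^2/t^2\}\,dt\le\frac{3n}{\sqrt\lambda}.$$

So $200\lambda\mathcal K\le600n\sqrt\lambda\le\Gamma$, and Theorem 2 applies. □

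### 4.4 Sharpness

**Proof of Theorem 3:** Put $w(0)=w(1)=1$ and $w(2)=\omega\ge1$. A symmetric function on $\Omega_2$ records only whether the two particles share a vertex. On the complete graph they separate at rate $(n-1)/(2\omega+1)$ and join at rate $2\omega/(2\omega+1)$. The sum of these rates is less than $n/2$, so (4) gives

$$\Gamma=\frac{n-1+2\omega}{2\omega+1}.$$

This takes every value in $(1,(n+1)/3]$.

On a vertex-transitive graph, $L^+_{ii}=\mathcal K/n$ for all $i$. Take $\varphi(\mathbf e_i+\mathbf e_j)=L^+_{ij}$, allowing $i=j$, and put $Z=n\omega+\binom n2$. Then

$$\begin{aligned}Z\langle\varphi,H_G\varphi\rangle&=\sum_{e=\{i,k\}}c_e\Big[\frac12\sum_{j\notin e}(L^+_{ij}-L^+_{kj})^2+\frac{2\omega}{2\omega+1}\Big(L^+_{ik}-\frac{\mathcal K}n\Big)^2\Big]\\&\le\operatorname{tr}(L^+LL^+)=\mathcal K.\end{aligned}$$

Since $L^+\mathbf 1=0$, the means of $\varphi$ on the events $\{i=j\}$ and $\{i\ne j\}$ differ by $\mathcal K/(n-1)$. Hence

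$$Z\operatorname{Var}\varphi\ge\Big(\frac1{n\omega}+\frac2{n(n-1)}\Big)^{-1}\frac{\mathcal K^2}{(n-1)^2}.$$

Dividing, we get $\operatorname{gap}(G)\le(n-1+2\omega)/(\omega\mathcal K)\le3\Gamma/\mathcal K$. □

## 5 Analysis of the Chain on the Complete Graph

In all cases of Theorem 4, Condition 1 holds with $\xi(k)=k$. By Theorem 2 and Corollary 1, it remains to prove $\Gamma\ge\gamma n$.

### 5.1 Dirichlet and Log-Concave Weights

Let $w$ be positive on $\mathbb Z_+$. For $0\le k\le b$, define

$$f_b(k)=\frac{w(k)w(b-k)}{Z_b},\qquad g_b(k)=\sum_{l\le k}f_b(l),\qquad \theta_b(k)=\frac{g_b(k)-g_{b+1}(k)}{f_b(k)},$$

where $Z_b$ normalizes $f_b$. With terms outside their range read as zero, substitution gives

$$f_{b+1}(k)=f_b(k)(1-\theta_b(k))+f_b(k-1)\theta_b(k-1). \tag{14}$$

The *alternating inequalities* of [16] say that $0\le\theta_b\le1$. In that case, $\theta_b(k)$ is the probability that one extra particle joins the first coordinate of the split $(k,b-k)$. Put

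$$\delta_b=\sum_kf_b(k)\theta_b(k)(1-\theta_b(k)),\qquad \delta=\inf_b\delta_b\le\tfrac14 .$$

**Lemma 4.** $\Gamma\ge\delta n$ *for every $m\ge1$.*

**Proof:** Run the chain $X_t$ on $\Omega_{m-1}$ for the complete graph, together with a vector $p(t)\perp\mathbf 1$. When the pair $(i,j)$ is redrawn to $(k,b-k)$, replace $(p_i,p_j)$ by

$$(p_i+p_j)\,\big(\theta_b(k),\ 1-\theta_b(k)\big).$$

The mean of $\theta_b^2+(1-\theta_b)^2$ is at most $1-2\delta$. Hence the drift of $\|p\|^2$ is at most

$$\sum_{i<j}\big[(1-2\delta)(p_i+p_j)^2-p_i^2-p_j^2\big]=-\big(1+2\delta(n-2)\big)\|p\|^2\le-2\delta n\|p\|^2 .$$

So $\mathrm E\|p(t)\|\le e^{-\delta nt}\|p(0)\|$.

Let $\varphi$ be a nonconstant eigenfunction on $\Omega_m$ with eigenvalue $\Gamma$. Put $\Psi(x,p)=\sum_lp_l\,\varphi(x+\mathbf e_l)$. By (14), the mean of $\Psi$ after an update of $e$ is $\sum_lp_l(\Pi_e\varphi)(x+\mathbf e_l)$. Consequently

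$$\mathrm E\,\Psi(X_t,p(t))=e^{-\Gamma t}\,\Psi(X_0,p(0)).$$

As $\varphi$ is nonconstant, we can choose the initial state with $\Psi(X_0,p(0))\ne0$. The left side is $O(e^{-\delta nt})$, and letting $t\to\infty$ proves the claim. □

**Proof of Theorem 4 (a), (b):** Combine Lemma 4 with Lemma 5 in the Appendix. Dirichlet weights with $u\ge1$ belong to case (b), with $\kappa=(3/4)^{u-1}$. □

### 5.2 Arbitrary Weights on a Bounded Range

**Proof of Theorem 4 (c):** Below, $a$ and $C$ denote positive constants depending only on $(w,\varepsilon)$, which may change from line to line. The chain is irreducible, so we may assume that $n$ is large. By (4), it suffices to prove $\Gamma_{\rm sym}\ge an$.

Multiplying $w$ by a geometric sequence does not change $\pi$. We can thus replace $w$ by a probability vector $(p_0,\dots,p_M)$ with mean $m/n$. Its entries are at least $a$.

A symmetric function depends only on the counts $N_k=|\{i:x_i=k\}|$, whose law is $\nu(N)\propto\prod_kp_k^{N_k}/N_k!$. For $s=(k,l;k',l')$ with $k+l=k'+l'$, the counts jump to $N^s=N-\mathbf e_k-\mathbf e_l+\mathbf e_{k'}+\mathbf e_{l'}$ at rate

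$$q_s(N)=\frac{N_k(N_l-1_{k=l})\,p_{k'}p_{l'}}{2Z_{k+l}},\qquad Z_b=\sum_kp_kp_{b-k}.$$

With $\bar s=(k',l';k,l)$, we have $\nu(N)q_s(N)=\nu(N^s)q_{\bar s}(N^s)$. Let $\mathcal E$ be the Dirichlet form of this chain. Applying the arithmetic–geometric mean inequality to its cross terms gives

$$\mathcal E(\varphi)\ge\sum_N\nu(N)\varphi(N)^2V(N),\qquad V(N)=\sum_{s:\,q_s(N)>0}\Big(q_s(N)-\sqrt{q_s(N)q_{\bar s}(N^s)}\Big). \tag{15}$$

Put $\alpha_k=N_k/(np_k)$. Pairing $s$ with $\bar s$ shows that $V(N)\ge n^2\mathcal D(\alpha)-Cn^{3/2}$, where

$$\mathcal D(\alpha)=\sum_s\frac{p_kp_lp_{k'}p_{l'}}{4Z_{k+l}}\big(\sqrt{\alpha_k\alpha_l}-\sqrt{\alpha_{k'}\alpha_{l'}}\big)^2 .$$

If every $\alpha_k\ge1/2$, the error $Cn^{3/2}$ improves to $Cn$.

We claim that $\mathcal D(\alpha)\ge a\|\alpha-\mathbf 1\|^2$ for all $\alpha\ge0$ with

$$\sum_kp_k(\alpha_k-1)=\sum_kkp_k(\alpha_k-1)=0. \tag{16}$$

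Suppose $\mathcal D(\alpha)=0$. Some $\alpha_k$ with $0<k<M$ is positive. Otherwise (16) would give $\alpha_0\alpha_M>0$, contradicting $\alpha_0\alpha_M=\alpha_1\alpha_{M-1}$. The relations $\alpha_k^2=\alpha_{k-1}\alpha_{k+1}$ now make $\alpha$ a positive geometric sequence, and (16) forces $\alpha=\mathbf 1$.

The Hessian of $\mathcal D$ at $\mathbf 1$ vanishes only in directions affine in $k$, and (16) excludes these. The claim follows by compactness of the set of pairs $(p,\alpha)$.

If some $\alpha_k<1/2$, the main term is of order $n^2$ and absorbs the error. Thus for large $n$ we have, in all cases,

$$V(N)\ge a\|N-np\|^2-Cn .$$

In particular, $V\ge n$ outside a ball of radius $C\sqrt n$ around $np$.

Differences of states are integer combinations of the vectors $\mathbf e_{k-1}-2\mathbf e_k+\mathbf e_{k+1}$, $0<k<M$. Indeed, their generating polynomials are divisible by $(1-X)^2$. In this basis, the states in the ball lie in a lattice box $Q$ of side $O(\sqrt n)$.

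On $Q$ we have $N=np+O(\sqrt n)$. Each basis move there has rate at least $an^2$ and changes $\nu$ by a factor $1+O(n^{-1/2})$. So $\nu$ is constant on $Q$ up to a bounded factor. The Poincaré inequality for a grid gives a constant $\varphi_Q$ such that

$$\sum_{N\in Q}\nu(N)(\varphi(N)-\varphi_Q)^2\le\frac Cn\,\mathcal E(\varphi).$$

Applying (15) to $\varphi-\varphi_Q$, we conclude that

$$n\operatorname{Var}_\nu\varphi\le\mathcal E(\varphi)+Cn\sum_{N\in Q}\nu(N)(\varphi(N)-\varphi_Q)^2\le C\,\mathcal E(\varphi).\qquad\square$$

### 5.3 Orthogonal Group

**Proof of Corollary 2:** Condition 1 holds with $\xi$ the square of the first entry of a column. The operator $\Pi_e$ averages over the group $O(2)$ acting on two columns. Averaging over $SO(2)$ instead can only decrease the Dirichlet form, and it gives Kac's walk on each component of $O(n)$.

Maslen [15] proved that the discrete-time Kac walk on $SO(n)$ has gap $(n+2)/(2n(n-1))$. With unit rates this is $(n+2)/4$, which bounds our form from below on the functions orthogonal to $1$ and $\det$. The function $\det$ is an eigenfunction with eigenvalue $\binom n2$. So $\Gamma\ge(n+2)/4$, and Theorem 2 applies. □

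## 6 Discussion

We have bounded the gap of a pairwise Gibbs sampler for any exchangeable distribution in terms of the complete graph and one random walk. For the discretized Dirichlet distribution with a fixed common parameter $u>0$, the relaxation time of $\mathcal M^{\rm A}$ is $\Theta(n)$ steps. That of $\mathcal M^{\rm P}$ is exactly $(n-1)/(1-\cos(\pi/n))$ steps for large $n$. Both statements are uniform in $\Delta>n$. Restricting the pairs to a path therefore costs a factor $\Theta(n^2)$ in relaxation time.

Some hypothesis is needed for the identity. The case $\omega=1$ of Section 4.4 has gap $(n+1)/3<n/2=\lambda$ on the complete graph. Our results also require exchangeability, so they do not cover unequal Dirichlet parameters. They concern the spectral gap and do not give sharp total variation mixing times.

Several earlier works are close to Theorem 2. Caputo [3] reduced the estimation of $\Gamma$ for product measures with conservation laws to three coordinates, and Sasada [18] transferred such estimates to boxes. Hermon and Salez [11] compared arbitrary graphs with the complete graph for zero-range processes. Kim, Quattropani and Sau [13] compared the gap for the continuous Dirichlet distribution with that of a random walk on every graph, allowing unequal parameters. Caputo, Quattropani and Sau [7] showed, for a class containing that model, that the gap is attained by a polynomial of degree at most two. The last two works use invariant spaces of polynomials, which general weights do not have.

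Theorem 1 is the essential outside input to our main proof. The variation of constants in Lemma 2 is the computation behind Liggett's comparison of exclusion with independent particles [14, Chapter VIII]. Alon [1] gives other bounds for the interchange operator in individual representations. The harmonic extension in Lemma 3 is the network reduction of [6], and a related accelerated dynamics appears in [10].

Lemma 4 adapts the Euclidean contraction used by Smith [19] and Hauray [9] to the coupling of [16]. Section 5.2 follows the Lyapunov method of [2]. The alternating inequalities for log-concave weights appear in Kijima and Matsui [12].

## Appendix

**Lemma 5.** *In case* (b) *of Theorem 4, $\delta\ge\kappa^2/108$. For $w(k)=(k+1)^{u-1}$ with $0<u<1$, $\delta>0$.*

**Proof:** Fix $b$. Write $f=f_b$, $g=g_b$, $\theta=\theta_b$ and $h=\lfloor b/2\rfloor$. Put $q(k)=w(k+1)/w(k)$ and $\zeta=Z_{b+1}/Z_b$. From the definitions, with $1/q(-1)=0$,

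$$\begin{aligned}f(k)\theta(k)&=\sum_{l\le k}f(l)\Big(1-\frac{q(b-l)}\zeta\Big),\\ f(k)(1-\theta(k))&=\sum_{l\le k}f_{b+1}(l)\Big(1-\frac\zeta{q(l-1)}\Big).\end{aligned} \tag{17}$$

The symmetry of $f_b$ and $f_{b+1}$ gives $\theta(b-k)=1-\theta(k)$. For even $b$, this and pairing the terms of $Z_{b+1}$ give

$$\theta(h)=\frac12,\qquad \zeta=2\sum_{k\le h}f(k)q(b-k). \tag{18}$$

For odd $b$, (14) gives $f_{b+1}(h+1)=2f(h)\theta(h)$, that is, $\theta(h)=q(h)/(2\zeta)$. Grouping the terms of $Z_{b+1}$ in two ways gives

$$\begin{aligned}\zeta&=f(h)q(h)+2\sum_{k\le h}f(k)q(b-k)\\&=f(h)q(h)+2\sum_{k<h}f(k)q(k)+2f(0)q(b).\end{aligned} \tag{19}$$

**Case 1: log-concave weights.** Here $q$ is non-increasing, so both factors in large parentheses in (17) are non-increasing in $l$. Hence $f\theta/g$ and $f(1-\theta)/g_{b+1}$ are non-increasing in $k$. The first is positive at $k=b$. Thus $\theta>0$, and by symmetry $\theta<1$. In particular $g(k-1)\le g_{b+1}(k)\le g(k)$.

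Since $f$ is non-decreasing on $\{0,\dots,h\}$, we obtain for $k\le h$

$$\theta(k)\ge\theta(h)\frac{g(k)}{g(h)},\qquad 1-\theta(k)\ge(1-\theta(h))\frac{g(k-1)}{g(h)} .$$

It follows that $\delta_b\ge\theta(h)(1-\theta(h))\,(f(h)+\Sigma)$, where

$$\Sigma=\sum_{k<h}\frac{f(k)g(k)g(k-1)}{g(h)^2}\ge\sum_{k\le h-2}\frac{f(k)g(k)^2}{g(h)^2}\ge\frac{g(h-2)^3}{3g(h)^2}\ge\frac{g(h)}3-2f(h).$$

The last step uses $t^3\ge3t-2$ for $t\ge0$ and $g(h-2)\ge g(h)-2f(h)$. As $\Sigma\ge0$ and $g(h)\ge1/2$, we get $f(h)+\Sigma\ge f(h)+\Sigma/2\ge1/12$.

It remains to show $\theta(h)(1-\theta(h))\ge\kappa^2/9$. This is clear for even $b$. For odd $b$, the first line of (19) gives $\zeta\le\frac32q(h)$, so $\theta(h)\ge1/3$. The second line gives

$$\frac1{\theta(h)}\ge2-2f(h)+\frac{4f(0)q(b)}{q(h)} .$$

If $h=0$, the right side is at least $1+2\kappa$. If $h\ge1$, then $f(h-1)/f(h)=q(h+1)/q(h-1)\ge\kappa^2$, so $2f(h)\le1/(1+\kappa^2)$. In both cases $1/\theta(h)\ge1+\kappa^2/2$. Hence $1-\theta(h)\ge\kappa^2/3$, as required.

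**Case 2: Dirichlet weights with $0<u<1$.** Lemma 4 of [16], in our notation, states that $g_{b+1}(k)\le g_b(k)\le g_{b+1}(k+1)$. Hence $0\le\theta\le1$. Now $q$ is increasing, so for odd $b$ the first line of (19) gives $\zeta\ge q(h)$. Thus $0<\theta(h)\le1/2$ for every $b$, and each $\delta_b$ is positive.

Let $b\to\infty$, with constants depending on $u$. We have $Z_b=\Theta(b^{2u-1})$, so $f(k)=\Theta(1/b)$ for $b/4\le k\le3b/4$. Since $q(k)=1+O(1/k)$, (18) and the first line of (19) give $\zeta=1+O(1/b)$. In the same range of $k$, (17) gives

$$\theta(k)-\theta(k-1)=1-\frac{q(b-k)}\zeta-\theta(k-1)\Big(1-\frac{q(b-k)}{q(k-1)}\Big)=O(1/b).$$

Together with $\theta(h)+\theta(b-h)=1$, this shows that $\theta(k)\in[1/4,3/4]$ for at least a fixed multiple of $b$ indices around $h$. Hence $\liminf_b\delta_b>0$, and so $\delta>0$. □
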